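# A Short Convergence Proof for a Self-Adaptive Inertial Shrinking Projection Method in $p$-Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Okeke, Jolaoso and Nwokoye for solvable split common null point problems in $p$-uniformly convex and uniformly smooth Banach spaces. The proof uses no weak convergence, no convergence theory for sets and no uniform continuity of duality mappings. The printed theorem omits two requirements on which its proof relies: the upper bound on the step size factor must hold from the first iteration, and neither sequence of resolvent parameters may tend to zero. We prove the theorem with these requirements and show that it is false without either one. In particular, our result covers every pair of resolvent parameter sequences for which the theorem holds throughout this class of problems.

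**Keywords:** split common null point; shrinking projection method; strong convergence; Bregman distance; resolvent; Banach space

## 1. Introduction

Let $T:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $A:E_1\to2^{E_1^*}$ and $B:E_2\to2^{E_2^*}$ be maximal monotone. The Split Common Null Point Problem (SCNPP) asks for a point of

$$\Upsilon=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1}$$

Byrne et al. [1] formulated this problem in Hilbert spaces. For $\Upsilon\ne\emptyset$, $\lambda>0$ and $0<\gamma<2/\|T\|^2$, they obtained weak convergence of

$$x_{n+1}=(I+\lambda A)^{-1}\big(x_n-\gamma T^*(I-(I+\lambda B)^{-1})Tx_n\big).\tag{2}$$

Strong convergence can be enforced by the shrinking projection method of Takahashi et al. [2], which Takahashi and Takahashi [3] applied to the SCNPP in Banach spaces. For split fixed point problems, Zhou et al. [4] computed an inertial point $w_n$ and two successive corrections $z_n,y_n$, and then set

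$$\begin{cases}C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(z_n,u)\le\Delta_p(w_n,u)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{3}$$

Here $\Delta_p$ and $\Pi$ are the Bregman distance and projection. Their step sizes depend on $\|T\|$. Okeke, Jolaoso and Nwokoye [5] removed this dependence for the SCNPP by using a self-adaptive rule of the type studied by López et al. [6]. Their main result ([5], Theorem 1) asserts that $x_n\to\Pi_\Upsilon x_0$.

The proofs in [4,5] substitute the moving point $u=x_{n+1}$ into (3), estimate a chain of differences, and transfer these estimates to the dual space by uniform continuity. The same substitution appears in the finite-dimensional analysis of Bauschke et al. [7] and in the recent inertial theorems of Uba [8]. Kimura and Takahashi [9], who treated relatively nonexpansive mappings in more general spaces, substitute the limit of $\{x_n\}$ instead. They obtain that limit from a theorem on Mosco convergence of sets. This suggests the following question.

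**Problem 1.** *Can the theorem of [5] be proved without the chain of difference estimates and without Mosco convergence, and for which resolvent parameters does it hold?*

We answer both parts. The familiar Cauchy estimate, used in [4,5,7,8], gives a limit $\bar x$. Following the idea of [9], we put $u=\bar x$ in (3). Two observations then finish the proof. First, convergence to a fixed vector means the same thing in norm, in the dual variable and in Bregman distance, so all the auxiliary sequences converge at once. Second, the length of the self-adaptive step controls the residual of $B$, much as for the subgradient projectors in [7]. The Bregman inequalities that we use are standard (see [10,11]) and are proved below.

The statement in [5] needs two corrections, described in Remark 1. The convergence proof consists of Lemmas 2 and 3 and the proof of Theorem 1. Example 1 and Proposition 1 serve only to show that the corrections cannot be avoided.

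## 2. Preliminaries

Let $1<q\le2\le p$ with $\frac1p+\frac1q=1$. In this section, $E$ is a uniformly smooth real Banach space that is $p$-uniformly convex, meaning that its modulus of convexity is at least a positive multiple of $\varepsilon^p$. The duality mapping $J=J_E^p:E\to E^*$ is determined by

$$\langle x,Jx\rangle=\|x\|^p,\qquad\|Jx\|=\|x\|^{p-1}.$$

Apart from elementary convex analysis, the convergence proof quotes only the following classical facts.

**Lemma 1.**

*(I) (Ref. [12]) $E$ is reflexive and strictly convex. The mapping $J$ is the derivative of $\frac1p\|\cdot\|^p$ and is a norm-to-norm continuous bijection, with inverse $J_{E^*}^q$.*

*(II) (Ref. [13]) $E^*$ is $q$-uniformly smooth, and there is $c_q>0$ such that*

$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle J^{-1}\xi,\eta\rangle+c_q\|\eta\|^q\quad\text{for all }\xi,\eta\in E^*.\tag{4}$$

*(III) (Refs. [12,14]) If $M:E\to2^{E^*}$ is maximal monotone, $t>0$ and $\xi\in E^*$, then exactly one $v\in E$ satisfies $\xi\in Jv+tMv$.*

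**Definition 1.** *The resolvent $R_t$ and the metric resolvent $Q_t$ of a maximal monotone operator $M$ are defined by*

$$\frac{Jx-JR_tx}{t}\in MR_tx,\qquad\frac{J(x-Q_tx)}{t}\in MQ_tx.\tag{5}$$

Both are well defined by (III), applied to $M$ and to $M(x+\cdot)$, respectively. The alternative convention $Q_t=(I+tJ^{-1}M)^{-1}$ replaces $t$ by $t^{p-1}$ in the second inclusion, which affects none of our results.

By maximality, $\xi\in Mx$ if and only if $\langle x-y,\xi-\eta\rangle\ge0$ whenever $\eta\in My$. Hence the graph of $M$ is norm closed, and $M^{-1}0$ is closed and convex.

**Definition 2.** *The Bregman distance, written in the dual variable as in [10], is*

$$\Delta_p(x,u)=\tfrac1q\|Jx\|^q-\langle u,Jx\rangle+\tfrac1p\|u\|^p.\tag{6}$$

*For a nonempty closed convex set $C\subset E$, the Bregman projection $\Pi_Cx$ is the minimizer of $\Delta_p(x,\cdot)$ over $C$.*

The minimizer exists and is unique because $\Delta_p(x,\cdot)$ is continuous, coercive and strictly convex. Expression (6) is nonnegative by Young's inequality, vanishes for $x=u$, and is a continuous convex function of $Jx$.

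**Lemma 2.** *Let $x,v,u\in E$, $\eta=Jx-Jv$ and $\tau=c_q^{1-p}/p$. Then*

$$\Delta_p(x,u)=\Delta_p(x,v)+\Delta_p(v,u)+\langle v-u,\eta\rangle,\tag{7}$$

$$\Delta_p(v,u)\le\Delta_p(x,u)-\langle x-u,\eta\rangle+\tfrac{c_q}{q}\|\eta\|^q,\tag{8}$$

$$\tau\|x-u\|^p\le\Delta_p(x,u).\tag{9}$$

*If $C$ is closed and convex and $u\in C$, then*

$$\Delta_p(\Pi_Cx,u)\le\Delta_p(x,u)-\Delta_p(x,\Pi_Cx).\tag{10}$$

*For every sequence $\{u_n\}\subset E$,*

$$u_n\to u\iff Ju_n\to Ju\iff\Delta_p(u_n,u)\to0.\tag{11}$$

**Proof.** Expanding (6) gives (7), and (4) with $\xi=Jx$ gives (8).

Since $J$ is onto, we may choose $v$ in (8) so that $\eta=c_q^{1-p}J(x-u)$. The right side becomes $\Delta_p(x,u)-\tau\|x-u\|^p$ and the left side is nonnegative. This proves (9).

For $v=\Pi_Cx$, the first-order optimality condition is $\langle v-u,\eta\rangle\ge0$, so (7) gives (10).

In (11), the first statement implies the second by continuity of $J$, the second implies the third by (6), and the third implies the first by (9). □

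## 3. Main Results

We work in the setting of [5]:

(i) The real Banach spaces $E_1,E_2$ are $p$-uniformly convex and uniformly smooth.

(ii) $T:E_1\to E_2$ is nonzero, linear and bounded, with adjoint $T^*$.

(iii) The operators $A$ on $E_1$ and $B$ on $E_2$ are maximal monotone.

(iv) $R_\lambda$ denotes the resolvent of $A$, and $Q_r$ the metric resolvent of $B$.

Write $J=J_{E_1}^p$ and $J_2=J_{E_2}^p$, and let $c_q$ be a constant for which (4) holds in $E_1^*$. The set $\Upsilon$ is closed and convex.

**Algorithm SASPM** ([5])**:** Choose $x_0,x_1\in C_1=E_1$. For $n\ge1$ and $\lambda_n,r_n>0$, compute

$$\begin{cases}
Jw_n=Jx_n+\theta_nJ(x_n-x_{n-1}),\\
e_n=Tw_n-Q_{r_n}Tw_n,\quad f_n=\frac1p\|e_n\|^p,\quad g_n=T^*J_2e_n,\\
Jz_n=Jw_n-\rho_n\dfrac{f_n^{p-1}}{\|g_n\|^p}\,g_n,\\
v_n=R_{\lambda_n}z_n,\quad Jy_n=\alpha_nJz_n+(1-\alpha_n)Jv_n,\\
C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(z_n,u)\le\Delta_p(w_n,u)\},\\
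x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{12}$$

As usual, $z_n=w_n$ when $g_n=0$. The conditions on the parameters are:

(C1) $\{\theta_n\}$ is bounded, and $0\le\alpha_n\le b<1$.

(C2) $\inf_n\rho_n>0$, and $c_q\rho_n^{q-1}\le pq$ for all $n$.

(C3) Neither $\{\lambda_n\}$ nor $\{r_n\}$ converges to $0$.

By (5), the iterates satisfy

$$\frac{Jz_n-Jv_n}{\lambda_n}\in Av_n,\qquad\frac{J_2e_n}{r_n}\in B(Tw_n-e_n).\tag{13}$$

Put $\ell_n=f_n/\|g_n\|$, with $\ell_n=0$ when $g_n=0$.

**Lemma 3.** *Assume (i)–(iv), (C1), (C2) and $\Upsilon\ne\emptyset$. Then (12) is well defined, each $C_n$ is a closed convex set containing $\Upsilon$, and*

$$\|Jw_n-Jz_n\|=\rho_n\ell_n^{p-1},\qquad\|e_n\|\le p\|T\|\ell_n.\tag{14}$$

**Proof.** We argue by induction, starting from $C_1=E_1$. Suppose that $x_0,\dots,x_n$ are defined and that $C_n\supset\Upsilon$ is closed and convex. The term $\frac1p\|u\|^p$ cancels from both inequalities defining $C_{n+1}$, so this set is closed and convex too. Fix $u\in\Upsilon$.

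By (13) and the monotonicity of $A$, we have $\langle v_n-u,Jz_n-Jv_n\rangle\ge0$. Thus (7) gives $\Delta_p(v_n,u)\le\Delta_p(z_n,u)$. Convexity of (6) in $Jx$ then gives $\Delta_p(y_n,u)\le\Delta_p(z_n,u)$.

By (13) and the monotonicity of $B$, we have $\langle Tw_n-e_n-Tu,J_2e_n\rangle\ge0$, that is,

$$\langle w_n-u,g_n\rangle\ge\|e_n\|^p=pf_n.\tag{15}$$

If $g_n=0$, then $e_n=0$ and $z_n=w_n$, so (14) holds and $u\in C_{n+1}$. Otherwise,

$$Jw_n-Jz_n=\rho_n\ell_n^{p-1}\frac{g_n}{\|g_n\|},\qquad\|e_n\|^p=p\ell_n\|g_n\|\le p\ell_n\|T\|\|e_n\|^{p-1},$$

which proves (14). Moreover, (8), (15) and (C2) give

$$\Delta_p(z_n,u)\le\Delta_p(w_n,u)-\rho_n\Big(p-\frac{c_q}{q}\rho_n^{q-1}\Big)\ell_n^p\le\Delta_p(w_n,u).$$

Hence $u\in C_{n+1}$ in both cases, and $x_{n+1}$ is defined. □

**Theorem 1.** *Assume (i)–(iv), (C1)–(C3) and $\Upsilon\ne\emptyset$. Then the sequence $\{x_n\}$ in (12) converges strongly to $\Pi_\Upsilon x_0$.*

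**Proof.** Put $x^*=\Pi_\Upsilon x_0$ and $d_n=\Delta_p(x_0,x_n)$. For $m\ge n\ge2$, both $x_m$ and $x^*$ lie in $C_n$. Since $x_n=\Pi_{C_n}x_0$, (9) and (10) give

$$\tau\|x_n-x_m\|^p\le d_m-d_n,\qquad d_n\le\Delta_p(x_0,x^*).$$

Thus $\{d_n\}_{n\ge2}$ is nondecreasing and bounded, and $\{x_n\}$ is Cauchy. Its limit $\bar x$ lies in every $C_n$ and satisfies $\Delta_p(x_0,\bar x)\le\Delta_p(x_0,x^*)$. By uniqueness of the projection, it suffices to show that $\bar x\in\Upsilon$.

We now use the equivalences (11). Since $\|Jw_n-Jx_n\|=|\theta_n|\,\|x_n-x_{n-1}\|^{p-1}\to0$, we have $w_n\to\bar x$. Since $\bar x\in C_{n+1}$,

$$\Delta_p(y_n,\bar x)\le\Delta_p(z_n,\bar x)\le\Delta_p(w_n,\bar x)\to0.$$

Hence $Jw_n$, $Jz_n$ and $Jy_n$ all converge to $J\bar x$. It follows from (14) and $\inf_n\rho_n>0$ that $e_n\to0$, and from (C1) that

$$Jz_n-Jv_n=\frac{Jz_n-Jy_n}{1-\alpha_n}\to0.$$

Therefore $v_n\to\bar x$ and $Tw_n-e_n\to T\bar x$, and both numerators in (13) tend to $0$. By (C3), each denominator is bounded away from $0$ along a subsequence of its own. Since the graphs of $A$ and $B$ are closed, $0\in A\bar x$ and $0\in BT\bar x$. □

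In Hilbert spaces we may take $p=q=2$, $J=I$ and $c_2=1$. Then $\Delta_2(x,u)=\frac12\|x-u\|^2$, and $\Pi$ is the metric projection $P$. Theorem 1 takes the following form.

**Theorem 2.** *Let $E_1,E_2$ be real Hilbert spaces and $p=2$. Assume (ii)–(iv), (C1), (C3) and $\Upsilon\ne\emptyset$. If $\inf_n\rho_n>0$ and $\rho_n\le4$ for all $n$, then the sequence in (12) converges strongly to $P_\Upsilon x_0$.*

**Remark 1.** The hypotheses printed in [5] are that $\{\theta_n\}$ is bounded, $\alpha_n\in[a,b]\subset(0,1)$, $\lambda_n,r_n,\rho_n>0$, and

$$\liminf_{n\to\infty}\rho_n\Big(p-\frac{c_q}{q}\rho_n^{q-1}\Big)>0.\tag{16}$$

They imply (C1), $\inf_n\rho_n>0$, and the upper bound in (C2) from some index $N$ onward. Theorem 1 adds two requirements, both used tacitly in [5].

(a) *The upper bound in (C2) holds for every $n$.* This is used in inequality (26) of [5]. Our proof also settles the case in which the bound holds only for $n\ge N$, with the other assumptions of Theorem 1 unchanged. The conclusion then holds if and only if $C_N$ is defined and contains $x^*$. Indeed, the induction in Lemma 3 keeps $x^*$ in all later sets, and the proof of Theorem 1 uses no other point of $\Upsilon$. Conversely, the closed set $C_N$ contains any limit of $\{x_n\}$.

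(b) *Condition (C3) holds.* The proof in [5] lets quotients with denominators $r_n$ and $\lambda_n$ tend to zero because their numerators do.

The printed statement is false without either requirement.

**Example 1.** Take $E_1=E_2=\mathbb R$, $p=2$, $c_2=1$, $T=I$, $A=0$, $x_0=x_1=1$, $\theta_n=0$, $\alpha_n=\frac12$ and $\lambda_n=1$. In both cases below, (16) holds and $\Upsilon=\{0\}$.

(a) Let $B$ be the normal cone operator of $\{0\}$, and take $r_n=1$, $\rho_1>4$ and $\rho_n=1$ for $n\ge2$. Then $y_1=z_1=1-\rho_1/2$, so $C_2=(-\infty,1-\rho_1/4]$ does not contain $0$.

(b) Let $B=I$, $\rho_n=1$ and $r_n=1/(2^n-1)$. By induction, $y_n=z_n=(1-2^{-n-1})x_n$ and $x_{n+1}=(1-2^{-n-2})x_n$. Hence $x_n\ge1-\sum_{k\ge1}2^{-k-2}=\frac34$ for all $n$.

In fact, no condition on the resolvent parameters alone that is weaker than (C3) suffices, however slowly they are allowed to decay.

**Proposition 1.** *Let $\{\lambda_n\}$ and $\{r_n\}$ be positive sequences, at least one of which tends to $0$. Then there are data satisfying (i)–(iv), with $p=2$ and $\Upsilon\ne\emptyset$, for which (12) stays at a positive distance from $\Upsilon$. One can take $\theta_n=0$, $\alpha_n=\frac12$ and $\rho_n=1/c_2$, so that (C1), (C2) and (16) hold.*

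**Proof.** Call the null sequence $\{\mu_n\}$. Put $\beta=1/(2\sup_k\mu_k)$ and $\sigma_n=\beta\sup_{k\ge n}\mu_k$, so that $0<\sigma_n\le\frac12$ and $\sigma_n\downarrow0$. Let $m_1=1$ and $m_{n+1}=m_n^2/8$.

*The space.* For $t\ge0$, define

$$\gamma(t)=\kappa\big(t-\tfrac12\big)_+^3+\sum_{k\ge1}2^{-k}m_k^2(t-\sigma_k)_+^3,$$

where $\kappa\ge0$ is chosen so that $\gamma(1)=1$. Then $\gamma$ is $C^2$ and strictly convex, $\gamma(0)=\gamma'(0)=0$, and $\gamma(\sigma_n)\le m_n^2/4$.

As in the classical Day–James norms, we prescribe a unit sphere quadrant by quadrant. Let $E_1^*$ be $\mathbb R^2$ with unit sphere

$$s^2+t^2=1\quad(st\ge0),\qquad s^2+\gamma(|t|)=1\quad(st\le0).$$

This symmetric, strictly convex curve consists of four regular $C^2$ arcs with matching tangents. Thus $h=\frac12\|\cdot\|_*^2$ is $C^1$. By homogeneity, its second derivatives are bounded in each quadrant, so $\nabla h$ is Lipschitz. Hence $E_1^*$ is $2$-uniformly smooth and uniformly convex, and its dual $E_1$ satisfies (i). Also, $J^{-1}=\nabla h$ is the identity on the first quadrant. Taking $\xi=0$ in (4) shows that $\rho_n=1/c_2\le1$.

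The convex function $\phi(t)=h(1,t)-\frac12$ equals $t^2/2$ for $t\ge0$. The number $\nu=\|(1,-\sigma_n)\|_*\ge1$ satisfies $\nu^{-2}=1-\gamma(\sigma_n/\nu)\ge1-\gamma(\sigma_n)$. Therefore

$$\phi(-\sigma_n)=\tfrac12(\nu^2-1)\le\gamma(\sigma_n)\le m_n^2/4.\tag{17}$$

*The operators.* Let $E_2=\mathbb R$, $T(s,t)=t$ and $x_0=x_1=(1,1)$. If the chosen null sequence is $\{r_n\}$, take $A=0$ and $Bt=\beta(t+1)$. If it is $\{\lambda_n\}$, take $A(s,t)=(0,\beta(t+1))$ and $B=0$. In both cases, $\Upsilon=\{(s,t):t=-1\}$.

*The iterates.* We show by induction that $x_n=(1,\delta_n)$ with $m_n\le\delta_n\le1$, and that $C_n=\{t\le\delta_n\}$ for $n\ge2$. This holds for $n=1$. Assuming it for $n$, we first check that

$$Jy_n=(1,\delta_n-\varepsilon)\quad\text{for some }\varepsilon\in(0,\sigma_n].$$

In the first case, $y_n=z_n$ and

$$\varepsilon=\frac{\rho_n\beta r_n(\delta_n+1)}{2(1+\beta r_n)}\in(0,\beta r_n].$$

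In the second case, $z_n=x_n$ and $Jv_n=(1,\delta_n-2\varepsilon)$, where

$$2\varepsilon=\beta\lambda_n(Tv_n+1)=\beta\lambda_n\big(\phi'(\delta_n-2\varepsilon)+1\big).$$

Since $\phi'$ is nondecreasing and $\phi'(\delta_n)=\delta_n\in(0,1]$, this forces $0<\varepsilon\le\beta\lambda_n$.

In either case, the only new constraint in $C_{n+1}$ is $\Delta_2(y_n,u)\le\Delta_2(x_n,u)$. For $u=(s,t)$, it reads

$$t\le\delta_{n+1}:=\frac{\phi(\delta_n)-\phi(\delta_n-\varepsilon)}{\varepsilon}.$$

Convexity of $\phi$ and (17) give

$$\delta_n\ge\delta_{n+1}\ge\frac{\phi(\delta_n)-\phi(-\sigma_n)}{\delta_n+\sigma_n}\ge\frac{m_n^2/2-m_n^2/4}{2}=m_{n+1}.$$

Thus $C_{n+1}=\{t\le\delta_{n+1}\}$. The gradient of $\Delta_2(x_0,\cdot)$ at $(1,\delta_{n+1})$ is $(0,\delta_{n+1}-1)$, so this point is the minimizer over $C_{n+1}$. This completes the induction. Hence $Tx_n>0$ for all $n$, whereas $Tu=-1$ on $\Upsilon$. □

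## 4. Applications

The two problems treated as applications in [5] are covered by suitable choices of $A$ and $B$.

### 4.1. Application to Minimization Problem

Let $\vartheta:E_1\to(-\infty,+\infty]$ and $\psi:E_2\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous.

**Theorem 3.** *Assume (i), (ii) and (C1)–(C3), and suppose that $\Omega=\operatorname{Argmin}\vartheta\cap T^{-1}(\operatorname{Argmin}\psi)$ is nonempty. Then the sequence in (12), with*

$$R_\lambda z=\arg\min_x\Big\{\vartheta(x)+\frac1\lambda\Delta_p(z,x)\Big\},\qquad Q_ry=\arg\min_v\Big\{\psi(v)+\frac1{pr}\|v-y\|^p\Big\},$$

*converges strongly to $\Pi_\Omega x_0$.*

**Proof.** The subdifferentials $A=\partial\vartheta$ and $B=\partial\psi$ are maximal monotone [15], and their zeros are the minimizers of $\vartheta$ and $\psi$. The optimality conditions for the displayed problems are the inclusions (5). Apply Theorem 1. □

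### 4.2. Application to Equilibrium Problem

For $i=1,2$, let $K_i\subset E_i$ be nonempty, closed and convex. Let $G_i:K_i\times K_i\to\mathbb R$ satisfy, for all $x,y,z\in K_i$:

(A1) $G_i(x,x)=0$.

(A2) $G_i(x,y)+G_i(y,x)\le0$.

(A3) $\limsup_{t\downarrow0}G_i(x+t(z-x),y)\le G_i(x,y)$.

(A4) $G_i(x,\cdot)$ is convex and lower semicontinuous.

For $x\in K_i$, put

$$A_{G_i}x=\{\xi\in E_i^*:G_i(x,y)\ge\langle y-x,\xi\rangle\text{ for all }y\in K_i\},$$

and put $A_{G_i}x=\emptyset$ otherwise. The zero set of this operator is $EP(G_i)=\{x\in K_i:G_i(x,y)\ge0\text{ for all }y\in K_i\}$.

**Theorem 4.** *Assume (i), (ii), (C1)–(C3) and (A1)–(A4), and suppose that $S=EP(G_1)\cap T^{-1}(EP(G_2))$ is nonempty. Then the sequence in (12), with $A=A_{G_1}$ and $B=A_{G_2}$, converges strongly to $\Pi_Sx_0$.*

**Proof.** In a smooth, strictly convex and reflexive space, (A1)–(A4) imply that $A_{G_i}$ is maximal monotone [16]. Apply Theorem 1. □

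## 5. Conclusions

We have given a short proof that Algorithm SASPM converges strongly to $\Pi_\Upsilon x_0$ under (i)–(iv) and (C1)–(C3) whenever $\Upsilon\ne\emptyset$. It compares with earlier work as follows:

1. The equivalence (11), applied at the limit point, replaces the inertial and difference estimates of [4,5], the boundedness arguments for auxiliary sequences in [8], and the uniform continuity used in all three.
2. The residual of $B$ is read from the step length (14), so the descent inequality is used only to keep solutions in $C_n$. This also admits the endpoint $c_q\rho_n^{q-1}=pq$ for all $n$, which (16) excludes.
3. Neither the weak cluster points of [5] nor the Mosco convergence of [9] is needed.
4. Condition (C3) is necessary and sufficient for the resolvent parameters to guarantee convergence to $\Pi_\Upsilon x_0$ for all admissible data.
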